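# Global stability of Cournot best-response games with isoelastic demand and convex semi-algebraic costs: decidable for two firms, undecidable for three or more

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Cournot games with price $1/Q$ whose marginal costs are continuous, strictly increasing, semi-algebraic and zero at zero output. For duopolies with quadratic costs, Li and Su proved local stability by symbolic computation. We determine for how many firms exact computation can settle *global* stability, when all firms best respond simultaneously in discrete time. For two firms there is an algorithm. For every fixed $n\ge3$ there is none. This remains true when the unique equilibrium is locally stable and the marginal costs are piecewise rational and agree with those of quadratic costs outside arbitrarily short intervals. The hard games have one dominant firm. It follows that some triopoly has a locally stable equilibrium and no other periodic orbit, yet is not globally stable.

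## 1 Models

Suppose that $n\ge2$ firms sell one good at the price $1/Q$, where $Q=q_1+\dots+q_n$. The costs $C_i$ are called *admissible* if every marginal cost $C_i':[0,\infty)\to[0,\infty)$ is continuous, strictly increasing, zero at $0$, and semi-algebraic with real algebraic coefficients. Such costs have a finite description, so they can be the input of an algorithm.

If the rivals of firm $i$ supply $Y>0$, its best response $R_i(Y)$ is the unique positive solution $q$ of
$$\frac{Y}{(q+Y)^2}=C_i'(q).\tag{1}$$
At an equilibrium, the share $\sigma$ of firm $i$ solves $1-\sigma=QC_i'(\sigma Q)$. This solution falls strictly from $1$ to $0$ as $Q$ grows, and the shares must add up to $1$. Hence there is exactly one positive equilibrium $q^*$ (compare [16]).

**Model 1 ($\mathrm B^n$).** Every firm is boundedly rational, that is, it responds to the previous outputs of its rivals:
$$q(t+1)=T(q(t)),\qquad T_i(q)=R_i\Big(\sum_{j\ne i}q_j\Big).$$
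For $n=2$ this is Model BB of [12].

**Model 2 (BR, LR, AR).** There are two firms, and the second is rational: $q_2(t+1)=R_2(q_1(t+1))$. In the three models, $q_1(t+1)$ equals respectively
$$R_1(q_2(t)),\qquad S_1(q_1(t),q_2(t)),\qquad (1-K)q_1(t)+KR_1(q_2(t)).$$
Here $K\in(0,1)$ is algebraic, and $S_1(q_1,q_2)$ is the local monopolistic approximation, namely the positive solution $q$ of $(Q+q_1-2q)/Q^2=C_1'(q)$.

A model is *globally stable* if every orbit starting from positive outputs converges to $q^*$. For admissible costs, we show that this property is decidable in Models BB, BR, LR and AR (Theorem 1). The main result is that it is undecidable in Model $\mathrm B^n$ for each $n\ge3$ (Theorem 2).

## 2 Method Description

The stabilizing effect of increasing marginal costs goes back to Fisher [6]. Li and Su [12] obtained the following version for isoelastic demand.

**Proposition 1.** *If $C_i(q)=c_iq^2$, the equilibrium of Models BB, BR, LR and AR, and of five further duopoly models, is locally stable for all feasible parameters.*

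Their proofs use the symbolic method of Li and Wang [13], which Li [11] also applied to triopolies. Such methods are guaranteed to succeed by the Tarski–Seidenberg theorem [2].

**Proposition 2.** *First-order statements about the ordered field $\mathbb R$ with real algebraic constants are decidable. If a first-order formula with such constants has a real solution, a real algebraic solution can be computed.*

Global stability involves infinitely many periods, so Proposition 2 does not apply to it directly. We relate it to a problem about Turing machines. A configuration consists of a state and an arbitrary two-sided infinite tape. An instruction changes the state and either moves the head, whatever symbol is scanned, or replaces one specified scanned symbol by a specified symbol. At most one instruction applies to each configuration. A machine is *reversible* if the resulting partial map on configurations is injective. It is *immortal* if some configuration runs forever, and *mortal* otherwise. Kari and Ollinger [9] proved the following.

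**Proposition 3.** *Immortality of reversible Turing machines is undecidable.*

The closest earlier result is due to Blondel, Bournez, Koiran and Tsitsiklis [3]. They reduced mortality to global stability of continuous piecewise affine maps of $\mathbb R^3$, and of saturated linear systems of unrestricted dimension. From their work we take the use of mortality and of an extra coordinate that removes invalid states. The planar coding of a machine is Moore's [14]. Undecidability is also known for reachability under replicator dynamics [1] and for stability of polynomial vector fields [10, 15].

These constructions do not give Cournot games. In Model $\mathrm B^n$ each firm applies one fixed function to one number, the total output of its rivals. Moreover, (1) and convexity dictate the sign of the slope of that function and bound its size. We first let the response functions change periodically in time, and show that they can then simulate a machine. Next we build a market with a long cycle, which serves as a clock. Different phases of the cycle use different pieces of the cost functions, so the dependence on time disappears. The main difficulty is to do this without creating other nonconvergent orbits. The rest of this section prepares three lemmas.

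Fix $n\ge3$ and put $k=n-2$. Firms $3,\dots,n$ will be identical. Let $v=(x,y,z)$ list the deviations from equilibrium of firm 1, of firm 2, and of each remaining firm. Put
$$s=y+kz,\qquad w=y-z,\qquad Lv=(s,\;x+s-y,\;x+s-z).$$
Then $\det L=k+1$. We use the norm $\|v\|=\max_i|(Lv)_i|$.

A *stage* is a map $v\mapsto(f_i((Lv)_i))_{i=1,2,3}$, where the $f_i$ are continuous and piecewise affine with finitely many pieces, the slopes of $f_1$ are positive, and those of $f_2,f_3$ lie in $(-\frac12,0)$. A *word* $W$ is a finite sequence of stages, applied from left to right, and $[W]$ is its composite. Repeating $W$ gives a periodic system. An orbit indexed by all of $\mathbb Z$ is called *complete*.

A word is *homogeneous* if its functions vanish at $0$ and are linear on both half-lines. Such a word is *isolating* if zero is its only bounded complete orbit. It is the *asymptote* of another word if corresponding functions have bounded differences.

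**Lemma 1.** *Every linear map with positive determinant is the composite of a word of linear stages. Let $(u_1,u_2,u_3)$ be any linear coordinates. Let $g$ and $\varphi-\mathrm{id}$ be bounded continuous piecewise affine functions, with $\varphi$ strictly increasing. Then each of the maps*
$$u_1\mapsto\varphi(u_1),\qquad u_2\mapsto u_2+g(u_1),\tag{2}$$
*with the other coordinates unchanged, is the composite of a word whose asymptote is linear and has composite $I$. For the first map, the asymptote can be chosen independently of $\varphi$.*

*Proof.* For $r,a,b>0$, the matrix $P=\operatorname{diag}(r,-a,-b)L$ has characteristic polynomial
$$\lambda^3+(k-1)b\lambda^2+\big(r(a+kb)-kab\big)\lambda-(k+1)rab.$$
If $k=1$, put $\tau=0$ and $b=1$. Otherwise put $\tau=1+2\cos(4\pi/5)<0$ and $b=-\tau/(k-1)$. Set $r=1/((k+1)ab)$. The coefficient of $\lambda$ runs from $+\infty$ to $-\infty$ as $a$ increases, so we can make it equal to $\tau$. The polynomial becomes $(\lambda-1)(\lambda^2-(\tau-1)\lambda+1)$, and $P^{15}=I$.

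Up to positive factors, the linear stages are exactly the matrices $\Delta P$ with $\Delta$ positive diagonal. Hence the positive multiples of composites of linear words form the group $\mathcal G$ generated by $P$ and all such $\Delta$.

Let $E_c=\operatorname{diag}(c,1,1)$ for $c>0$, and let $F=P^{-1}E_{k+2}P$. Then
$$Fv=(x-ks,\;y+s,\;z+s),\qquad F^{-1}E_cFE_c^{-1}v=(x+(1-c)ks,\;y,\;z).$$
Diagonal conjugates and products give all transvections in the direction $e_1$. Further conjugation gives all transvections in the directions $Pe_1=(0,-a,-b)$ and $(0,-a,-2b)$. These three directions form a basis, so $\mathcal G=GL_3^+(\mathbb R)$.

It remains to remove the positive factors. If $M\in\mathcal G$, then $tM$ is a composite for all small $t>0$, because a stage can be scaled down. The slope of $f_1$ has no upper bound and $E_c=(E_cP)P^{14}$, so a single $t_0>0$ makes $t_0E_c$ a composite for every $c$. For a cyclic permutation matrix $P'$ we have $(tP'\,t_0E_c)^3=(tt_0)^3cI$. Thus every positive scalar is a composite, which proves the first assertion.

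Conjugating by linear words, after changing the sign of $u_3$ if necessary, we may take $(u_1,u_2,u_3)=(x,y,z)$. For a fixed linear stage $A$, the map $(\varphi\times\mathrm{id}\times\mathrm{id})\circ A$ is a stage with asymptote $A$. Preceding it by a word for $A^{-1}$ gives the first map in (2).

If the slopes of $g$ lie in $(-1,1)$, put $\varphi=\mathrm{id}-g$. The second map is obtained by performing in turn $y\mapsto y+x$, $x\mapsto\varphi(x)$, $y\mapsto y-x$ and $x\mapsto\varphi^{-1}(x)$. Repetition gives arbitrary $g$. ∎

The next lemma places one system inside another while controlling all bounded complete orbits. It is in the spirit of Conley's continuation of isolated invariant sets [4].

**Lemma 2.** *Let $W_\sigma$, $0\le\sigma\le1$, be a continuous path of isolating words of length $N$, and let the word $G$ have asymptote $W_1$. There is $\rho_0$ such that, for every $\rho$, some word $H$ of length $N$ has these properties.*

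1. *Its functions agree with those of $G$ on $[-\rho,\rho]$, and with those of $W_0$ outside a bounded interval.*
2. *All its bounded complete orbits satisfy $\|v_t\|\le\rho_0$.*
3. *Its slopes are as close as desired to slopes of the corresponding functions in $G$ or in the $W_\sigma$.*

*Proof.* For a large integer $M$, put $\sigma_j=1$ for $j\le M$, $\sigma_j=2-j/M$ for $M\le j\le2M$, and $\sigma_j=0$ for $j\ge2M$. Let $g$ be a function of $G$, and let $f^\sigma$ be its counterpart in $W_\sigma$. Define $h_M=g$ on $[-2^M,2^M]$ and $h_M(\pm2^j)=f^{\sigma_j}(\pm2^j)$ for $j>M$, and interpolate affinely.

If $d(\sigma)$ is the slope of $f^\sigma$ on the positive half-line, the slope of $h_M$ on $[2^j,2^{j+1}]$, $j\ge M$, is $2d(\sigma_{j+1})-d(\sigma_j)+O(2^{-M})$. The negative half-line is similar. So for large $M$ we have a word with properties 1 and 3.

Suppose that no $\rho_0$ works for all large $M$. Then along a sequence $M\to\infty$ there are bounded complete orbits with supremum norms $\mu\to\infty$. After a time shift by a multiple of $N$, each has norm at least $\mu/2$ at some time in $[0,N)$. Pass to a subsequence on which $\sigma_{\lfloor\log_2\mu\rfloor}\to\sigma$.

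Since $|\sigma_{j+1}-\sigma_j|\le1/M$ and $g-f^1$ is bounded, $h_M(\mu u)/\mu\to f^\sigma(u)$ for each $u$. The convergence is locally uniform because the slopes are bounded. Dividing the orbits by $\mu$ and taking a diagonal subsequence gives a nonzero bounded complete orbit of $W_\sigma$, a contradiction. ∎

A linear stage with slopes $(r,-a,-a)$ is called *symmetric*. It acts by
$$(x,s,w)\mapsto\big(rs,\;-a((k+1)x+ks),\;aw\big).\tag{3}$$
On $(x,s)$ its characteristic polynomial is $\lambda^2+ka\lambda+(k+1)ar$.

For $\alpha\in(\frac15,\frac13)$, let $A=A_\alpha$ be the symmetric stage with $a=\alpha/k$ and $r=1/((k+1)a)$. Let $\omega$ be the root of $\lambda^2+\alpha\lambda+1$ with $\operatorname{Im}\omega>0$, so $|\omega|=1$. In the complex coordinate
$$\zeta=s+\mathrm i\,\frac{x/r+\alpha s/2}{\operatorname{Im}\omega}$$
we have $A(\zeta,w)=(\omega\zeta,aw)$. In particular, adding $r\operatorname{Im}\omega\cdot\psi$ to the function $f_1$ of a stage adds $\mathrm i\psi(s)$ to the new value of $\zeta$.

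**Lemma 3.** *Let $\Pi$ be a linear word of length $p\ge2$ with $[\Pi]=I$. There are $m$ and $C$ such that every $\alpha$ near $\frac14$ admits a continuous path $V_\sigma$ of linear words of length $m$ with these properties.*

1. *$V_0=(A,\dots,A)$, and $s\circ[V_\sigma]=s\circ A^m$ for all $\sigma$.*
2. *$V_1$ is a word $V'$ followed by $\Pi$, where $[V'](\zeta,w)=(\omega^m\zeta,\gamma'w)$ with $\gamma'>0$.*
3. *The entries of $[V_\sigma]$ in the coordinates $(x,s,w)$ are bounded by $C$.*

*Proof.* Linear words of length $p$ form an open convex subset of $\mathbb R^{3p}$. Call such a word $W$ *bad* if $s\circ[W]$ is a multiple of $w$.

Let the first stage of $W$ have slopes $(d_1,d_2,d_3)$. Let $\ell_1x+\ell_2y+\ell_3z\neq0$ be $s$ composed with the remaining stages. Since $w=(Lv)_3-(Lv)_2$, the word is bad exactly when
$$\ell_1=0,\qquad d_2\ell_2+d_3\ell_3=0.$$
The polynomial $\ell_1$ is not identically zero. Indeed, on the constant word with $\alpha=\frac14$ it is a nonzero multiple of $\operatorname{Im}\omega^{p-1}$, and $\omega$ is not a root of unity because $\omega+\omega^{-1}=-\frac14$ is not an algebraic integer. So the bad words form a closed semi-algebraic set of codimension at least two, whose complement is path-connected.

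Neither $\Pi$ nor a constant word $(A,\dots,A)$ is bad. Join $(A_\alpha,\dots,A_\alpha)$ to $(A_{1/4},\dots,A_{1/4})$ through constant words, and continue to $\Pi$ along a fixed path without bad words. Along the resulting path $\Pi_\sigma$,
$$s\circ[\Pi_\sigma]=\operatorname{Re}(\omega^pe^{\lambda_\sigma}\zeta)+\beta_\sigma w.$$
Here $\lambda_\sigma\in\mathbb C$ and $\beta_\sigma\in\mathbb R$ are continuous in $(\alpha,\sigma)$, with $\lambda_0=0$, $e^{\lambda_1}=\omega^{-p}$ and $\beta_0=\beta_1=0$.

We first remove $\lambda_\sigma$. On $(x,s)$, three symmetric stages have composite $D_3(\bar LD_2\bar L)D_1\bar L$, where the $D_j$ are diagonal and, for $D_2=\operatorname{diag}(r,-a)$,
$$\bar L=\begin{pmatrix}0&1\\k+1&k\end{pmatrix},\qquad \bar LD_2\bar L=\begin{pmatrix}-(k+1)a&-ka\\-k(k+1)a&(k+1)r-k^2a\end{pmatrix}.$$
At $(A,A,A)$ all entries of the last matrix are nonzero. Scaling its rows and columns gives three independent variations that preserve the cross-ratio of its entries, while varying $r$ changes this ratio. Hence the composite is a submersion there. By the implicit function theorem, for $(\alpha,\mu)$ near $(\frac14,1)$ there is a symmetric three-stage word that multiplies $\zeta$ by $\mu\omega^3$. It depends continuously on $(\alpha,\mu)$ and equals $(A,A,A)$ for $\mu=1$.

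For a large integer $M$, precede $\Pi_\sigma$ by $M$ copies of this word with $\mu=e^{-\lambda_\sigma/M}$, and precede these by $j$ copies of $A$. Put $m=p+3M+j+1$. The functional becomes $s\circ A^{m-1}+\beta'w$, where $|\beta'|\le2^{-j}|\beta_\sigma|$.

Write $s\circ A^{m-1}=c'x+c''s$. Then $c''=\operatorname{Re}(\omega^{m-1}\zeta')$, where $\zeta'\ne0$ is the value of $\zeta$ at $(x,s)=(0,1)$. So $|c''|$ exceeds a fixed positive constant for at least one of any two consecutive $j$. Choose such a $j$ so large that $\beta'/c''$ is uniformly small. Finally, put in front the stage with slopes
$$r,\qquad-\frac{ac''}{c''+\beta'},\qquad-\frac{akc''}{kc''-\beta'}.$$
It turns $c'x+(c''+\beta')y+(kc''-\beta')z$ into $s\circ A^m$.

This first stage equals $A$ at $\sigma=0$ and $\sigma=1$, so properties 1 and 2 hold. By continuity and compactness, the choices of $M$ and $j$ made at $\alpha=\frac14$ remain valid nearby, and property 3 holds. ∎

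## 3 Stability Analysis

### 3.1 Models BB, BR, LR and AR

Each of these models is globally stable exactly when all orbits of a continuous semi-algebraic map $f$ of $(0,\infty)$ converge to $q_1^*$. For BB and BR, take $f=R_1\circ R_2$. For LR, take $f(u)=S_1(u,R_2(u))$. For AR, take $f(u)=(1-K)u+KR_1(R_2(u))$. We show that convergence is equivalent to
$$\big(f(f(u))-u\big)(u-q_1^*)<0\quad\text{for all positive }u\ne q_1^*.\tag{4}$$
This is Coppel's criterion [5], adapted to an open interval.

If all orbits converge, $f\circ f$ has no other fixed point. So $f(f(u))-u$ has a constant sign on each side of $q_1^*$. A sign contrary to (4) would drive orbits monotonically away.

Conversely, assume (4). Then $f(u)-u$ also has a constant sign on each side. It is positive on the left and negative on the right, since the opposite sign would pass to $f\circ f$.

Let $u_0<q_1^*$, and suppose that $t\ge1$ is the first time with $u_t\le u_0$. Then $u_{t-1}>q_1^*$. If $j<t-1$ is the last time with $u_j<q_1^*$, then $f(u_j)\ge u_{t-1}>f(q_1^*)$. Hence $f(u)=u_{t-1}$ for some $u\in[u_j,q_1^*)$. This gives $f(f(u))=u_t\le u$, contradicting (4).

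Therefore the terms of an orbit to the left of $q_1^*$ increase. Likewise those to the right decrease. The orbit has at most two limit points, and $f$ permutes them. By (4) they equal $q_1^*$.

Condition (4) is first-order, so Proposition 2 gives the following theorem.

**Theorem 1.** *For admissible costs, each of Models BB, BR, LR and AR is globally stable if and only if (4) holds. In particular, global stability of these models is decidable.*

### 3.2 Model $\mathrm B^n$ with $n\ge3$

Fix a reversible machine $\mathcal M$ with at least one instruction. We construct a game that is globally stable exactly when $\mathcal M$ is mortal. Steps 1–5 allow arbitrary real coefficients. Step 6 makes the construction effective.

**Step 1. The machine as a word.** Number the states by integers $e$, let the alphabet be $\Sigma=\{0,\dots,|\Sigma|-1\}$, and put $\beta=2|\Sigma|$. A configuration with tape $(\tau_j)$ and head at $0$ has the code
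$$\Big(2e+\sum_{j\ge0}2\tau_j\beta^{-j-1},\ \sum_{j\ge1}2\tau_{-j}\beta^{-j}\Big)\in[2e,2e+1]\times[0,1].$$
Let $I_\tau=[2\tau/\beta,(2\tau+1)/\beta]$. Let $\Omega_1$ be the union of the intervals $2e+I_\tau$ over the pairs $(e,\tau)$ to which an instruction applies. Put $\Omega_2=\bigcup_\tau I_\tau$ and $\Omega=\Omega_1\times\Omega_2$.

On each rectangle of $\Omega$, the machine acts on codes by an affine map with positive diagonal linear part. Together these maps define $\Phi:\Omega\to\mathbb R\times[0,1]$. Rounding both coordinates down to the nearest code preserves the rectangles and commutes with $\Phi$. Thus $\Phi$ has an infinite forward orbit in $\Omega$ if and only if $\mathcal M$ is immortal.

By reversibility, a state entered by a move is entered by no other instruction, and distinct writing instructions have distinct outcomes. So the image rectangles are disjoint. In both the source family and the image family, two rectangles in the same square have equal or disjoint vertical projections.

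Any numbered family with this property can be sent to the squares $[2j,2j+1]^2$ by planar maps of the forms (2), each acting on every rectangle affinely with positive diagonal linear part:

1. A vertical shear, constant on each square, makes all vertical projections equal or disjoint.
2. A horizontal shear, constant on each of these projections, makes the horizontal projections disjoint.
3. A vertical shear and then a horizontal shear make both sets of projections disjoint and put them in the order of the numbering.
4. Two coordinate homeomorphisms adjust the positions and sizes.

Normalize the source family in this way, and then undo the normalization of the image family. This extends $\Phi=(\Phi_1,\Phi_2)$ to the plane as a composite of maps (2).

Let $d(u)=\sum_{i=1,2}\min\{1,\operatorname{dist}(u_i,\Omega_i)\}$. For $\gamma>0$, let $\varphi_\gamma(w)=w/\gamma$ on $[0,1]$, continued with slope $1$. By Lemma 1, the map
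$$\Psi_\gamma(s,x,w)=\big(s-d(x,w),\ \Phi_1(x,w),\ \varphi_\gamma(\Phi_2(x,w))\big)$$
is the composite of a word with a linear asymptote $\Pi$. This asymptote does not depend on $\gamma$, and $[\Pi]=I$. Apply Lemma 3 to $\Pi$, obtaining $m$, $C$ and a neighbourhood of $\frac14$.

**Step 2. The clock.** Take a large prime $N$, and choose $\alpha$ in that neighbourhood so that $\omega$ is a primitive $N$-th root of unity. For large $N$ we have $Ca^{N-m}<1$. Put $\nu_t=\mathrm i\omega^{-t-1}$.

Choose a set $J$ of three times in $[0,N-m)$ with $\nu_j=1+O(m/N)$ for $j\in J$, and choose weights $\kappa_j=\frac13+O(1/N)$. Put
$$\zeta^*=\sum_{j\in J}\kappa_j\nu_j,\qquad u_j^*=\operatorname{Re}(\omega^j\zeta^*).$$
For $j\in J$ we have $\omega^j\zeta^*=\nu_0+O(m/N)$. Also $\operatorname{Re}\nu_0>0.98$ and $\operatorname{Re}(\nu_0^2)=1-\alpha^2/2$. So for large $N$,
$$0<\frac{\kappa_j}{u_j^*}<\frac25,\qquad \operatorname{Re}\nu_j>0,\qquad\operatorname{Re}\frac{\nu_j}{\zeta^*}>0,\qquad\sum_{j\in J}\kappa_j\Big|\operatorname{Re}\frac{\nu_0}{\overline{\omega^j\zeta^*}}\Big|<1.\tag{5}$$
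From now on $N$ is fixed.

Call $t\in\mathbb Z/N$ a *hit* of $\zeta$ if $\operatorname{Re}(\omega^t\zeta)=u_j^*$ for some $j\in J$. Varying the weights moves $\zeta^*$ over an open set. By avoiding finitely many lines, we arrange two properties.

* **(G1)** For each $i$, the values of $(Lv)_i$ at the $N$ points $(\zeta,w)=(\omega^t\zeta^*,0)$ are distinct and nonzero.
* **(G2)** Every point with at least three hits has the form $\omega^l\zeta^*$ or $\omega^l\overline{\zeta^*}$.

Only (G2) needs explanation. Consider three equations $\operatorname{Re}(\omega^{t_i}\zeta)=\operatorname{Re}(\omega^{j_i}\zeta^*)$ with distinct $t_i$. The vectors $\omega^{-t_i}$ are pairwise nonparallel because $N$ is odd. So the first two equations give $\zeta=\Theta\zeta^*$ for a real-linear map $\Theta$, and the third is a linear condition on $\zeta^*$. We avoid this condition unless it holds identically.

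If it holds identically, the adjoint of $\Theta$ maps each $\omega^{-t_i}$ to $\omega^{-j_i}$. It preserves length in three directions, so it is an isometry. As it maps one $N$-th root of unity to another, it has the form $\xi\mapsto\omega^l\xi$ or $\xi\mapsto\omega^l\bar\xi$. The same is then true of $\Theta$.

For small $\delta>0$, let $(\zeta_t^\delta)$ be the $N$-periodic solution of
$$\zeta_{t+1}=(1-\delta)\omega\zeta_t+\mathrm i\delta N\kappa_t,$$
where $\kappa_t=0$ for $t\notin J$ modulo $N$. Solving this linear recurrence shows that $\zeta^\delta_t\to\omega^t\zeta^*$ as $\delta\to0$. Define
$$\psi(u)=\sum_{j\in J}\max\Big\{0,\ \delta N\kappa_j-\tfrac12|u-\operatorname{Re}\zeta_j^\delta|\Big\},$$
$$F_0(\zeta,w)=\big((1-\delta)\omega\zeta+\mathrm i\psi(\operatorname{Re}\zeta),\ (1-\delta)aw\big).$$
For small $\delta$ the three tents in $\psi$ have disjoint supports, and $F_0$ is a stage. By (G1), the points $p_t=(\zeta^\delta_t,0)$ form a cycle of $F_0$.

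*Claim. For all small $\delta$, every orbit of $F_0$ satisfies $|\zeta_N|<|\zeta_0|$, unless $\zeta_0$ is $0$ or one of the $\zeta_l^\delta$.*

Suppose there are counterexamples along a sequence $\delta\to0$. We have
$$\zeta_N=(1-\delta)^N\zeta_0+\sum_{t<N}(1-\delta)^{N-1-t}\nu_t\psi(\operatorname{Re}\zeta_t).$$
Since $\psi\le\delta N$, the inequality $|\zeta_N|\ge|\zeta_0|$ forces $|\zeta_0|\le N^2$. It also forces some $\psi(\operatorname{Re}\zeta_t)$ to be positive. Along a subsequence, therefore, $\zeta_0\to\zeta\ne0$ and $\psi(\operatorname{Re}\zeta_t)/(\delta N)\to\pi_t$. Here $\pi_t=0$ unless $t$ is a hit of $\zeta$, in which case $\pi_t\le\kappa_j$ for the corresponding $j$. Expanding $|\zeta_N/\zeta_0|\ge1$ to first order in $\delta$ gives
$$\sum_{t<N}\pi_t\operatorname{Re}\frac{\nu_0}{\omega^t\zeta}\ge1.$$
Each term is below $\frac25$ by (5), so at least three $\pi_t$ are positive. By (G2), $\zeta$ is $\omega^l\zeta^*$ or $\omega^l\overline{\zeta^*}$. By (G1), it has exactly three hits. The conjugate case contradicts the last inequality in (5).

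Thus $\zeta=\omega^l\zeta^*$, and eventually the orbit passes through all three tents. The deviations $\xi_t=\zeta_t-\zeta^\delta_{t+l}$ then satisfy exactly
$$\xi_{t+1}=(1-\delta)\omega\xi_t-\tfrac{\mathrm i}2|\operatorname{Re}\xi_t|\,\mathbf 1_{t+l\in J}.$$
Let $S$ be the sum of $|\operatorname{Re}\xi_t|$ over the three hits. At each hit $\operatorname{Re}(\omega^t\xi_0)=O(S)$. The directions are nonparallel, so $|\xi_0|=O(S)$. Consequently,
$$\log\Big|\frac{\zeta_N}{\zeta_0}\Big|=-\frac12\sum_{t+l\in J}\operatorname{Re}\Big(\frac{\nu_{t+l}}{\zeta^*}\Big)|\operatorname{Re}\xi_t|+o(S).$$
This is negative by (5), because $\xi_0\neq0$. The contradiction proves the claim.

Put $\mathcal V(v)=\sum_{t<N}(|\zeta|+|w|)(F_0^tv)$. This function is constant on the cycle. By the claim, it decreases strictly under $F_0$ everywhere except on the cycle and at $0$.

Let $\Lambda$ be a nonempty compact set with $F_0\Lambda=\Lambda$ and $0\notin\Lambda$. There is no strict decrease at a minimum point of $\mathcal V$ on $\Lambda$, nor at a preimage in $\Lambda$ of a maximum point. Both points lie on the cycle, so $\mathcal V$ is constant on $\Lambda$. Hence

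$$\text{the cycle is the only nonempty compact invariant set of }F_0\text{ that omits }0.\tag{6}$$

**Step 3. Running the machine on the clock.** Small deviations from the cycle obey the homogeneous word $W^\delta$ whose stage at time $t$ is
$$(\zeta,w)\mapsto\big((1-\delta)\omega\zeta-\tfrac{\mathrm i}2|\operatorname{Re}\zeta|\,\mathbf 1_{t\in J},\ (1-\delta)aw\big).$$
This formula also defines $W^0$. Let $W_\sigma$ be $W^0$ with its last $m$ stages replaced by $V_\sigma$.

Each $W_\sigma$ is isolating. Indeed, by Lemma 3 its orbits satisfy
$$s(v_N)=s(v_0)-\tfrac12\sum_{j\in J}\operatorname{Re}(\nu_j)|s(v_j)|\le s(v_0)-c|\zeta(v_0)|,$$
where $c>0$ comes from the estimate $|\xi_0|=O(S)$ above. On a bounded complete orbit, $\sum_{l\in\mathbb Z}|\zeta(v_{lN})|$ is therefore finite. The monotone sequence $s(v_{lN})$ tends to $0$ in both directions, so it vanishes. Hence $\zeta(v_{lN})=0$ for every $l$. Then $|w(v_{(l+1)N})|\le Ca^{N-m}|w(v_{lN})|$, and boundedness in the past gives $w=0$.

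The word $W^\delta$ is also isolating for all small $\delta$. Otherwise, bounded complete orbits normalized as in Lemma 2 would converge to a nonzero one for $W^0$. Fix $\delta>0$ small enough for this and for Step 2. We now have a path of isolating words from $W^\delta$, through $W^0=W_0$, to $W_1$.

Put $\gamma=\gamma'a^{N-m}$. Let $c_\Omega$ be the maximum of $|\zeta|$ over $s=0$, $x\in\Omega_1$. Form a word $G$ from $W_1$ by two changes:

* Replace $\Pi$ by the word for $\Psi_\gamma$.
* At the times in $J$, replace $|\operatorname{Re}\zeta|$ by $\max\{|\operatorname{Re}\zeta|-c_\Omega,0\}$.

The asymptote of $G$ is $W_1$. The stages before $\Psi_\gamma$ send $(\zeta,w)$ to $(\zeta-\frac12\sum_{j\in J}\nu_j\chi_j,\ \gamma w)$, where $\chi_j\ge0$ are the values of these three maxima. Since $\operatorname{Re}\nu_j>0$, the coordinate $s$ drops unless all $\chi_j$ vanish. In the coordinates $s$ and $u=(x,\gamma w)$, the map $[G]:(s,u)\mapsto(s',u')$ therefore has the following property.

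> **(S)** Always $s'\le s$. If $s'=s$, then $u\in\Omega$ and $u'=\Phi(u)$. If $s=0$ and $u\in\Omega$, then $s'=s$.

Suppose that a continuous map satisfies (S) on a compact set $B\supset\{0\}\times\Omega$. Then
$$\text{the map has an infinite forward orbit in }B\iff\mathcal M\text{ is immortal}.\tag{7}$$
Indeed, an immortal configuration gives such an orbit with $s=0$. Conversely, $s$ is constant on the limit set of such an orbit, and that set yields an infinite orbit of $\Phi$ in $\Omega$.

Apply Lemma 2 to $G$ and the path from $W^\delta$ to $W_1$. Choose $\rho_1>\rho_0$ so that the ball $\|v\|\le\rho_1$ contains $\{0\}\times\Omega$. Then choose $\rho$ so large that the resulting word $H=(H_0,\dots,H_{N-1})$ satisfies $[H]=[G]$ on this ball.

**Step 4. Removing the dependence on time.** Let $g_{t,i}$ be the difference between the $i$-th functions of $H$ and $W^\delta$ at time $t$. It has compact support. Define $F_\varepsilon$ by adding
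$$\sum_{t<N}\varepsilon\,g_{t,i}\Big(\frac{\,\cdot\,-(Lp_t)_i}{\varepsilon}\Big)$$
to the $i$-th function of $F_0$. For each $i$ the numbers $(Lp_t)_i$ are distinct and nonzero, by (G1) and the smallness of $\delta$. So for small $\varepsilon$ the map $F_\varepsilon$ is a stage. It equals $(1-\delta)A$ on a fixed neighbourhood of $0$, and
$$F_\varepsilon(p_t+\varepsilon v)=p_{t+1}+\varepsilon H_t(v)$$
whenever $\|\varepsilon v\|$ is below a fixed constant. Also $F_\varepsilon\to F_0$ uniformly.

Let $\Lambda_\varepsilon$ be the union of the bounded complete orbits of $F_\varepsilon$ that do not tend to $0$ in forward time. These sets avoid a fixed neighbourhood of $0$. They are uniformly bounded, because $F_\varepsilon-(1-\delta)A$ is uniformly bounded and $(1-\delta)A$ contracts $|\zeta|+|w|$. They are closed and invariant.

By (6), any Hausdorff limit of nonempty sets $\Lambda_\varepsilon$, as $\varepsilon\to0$, is the cycle. For small $\varepsilon$, each orbit in $\Lambda_\varepsilon$ thus follows the cycle. After a time shift it has the form $p_t+\varepsilon v_t$, where $(v_t)$ is a bounded complete orbit of $H$. By Lemma 2, $\|v_t\|\le\rho_0$.

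Fix a small $\varepsilon$ and let $B=p_0+\varepsilon\{\|v\|\le\rho_1\}$. Then $0\notin B$, and $F_\varepsilon^N$ satisfies (S) on $B$ in affine coordinates. Moreover, $F_\varepsilon$ has the following property.

> **(I)** A bounded complete orbit that does not tend to $0$ lies in the interior of $B$ at all times of one residue class modulo $N$, and outside $B$ at all other times.

**Step 5. The cost functions.** Take $q^*=(1,\eta,\dots,\eta)$, with total $Q^*$, and put
$$Y_i^*=Q^*-q_i^*,\qquad c_i=\frac{Y_i^*}{2q_i^*(Q^*)^2},\qquad\theta_i=\frac{q_i^*-Y_i^*}{2Y_i^*}.$$
As $\eta\to0$, we have $\theta_1\to\infty$ and $\theta_i\to-\frac12$ for $i\ge2$. Choose $\eta<1/k$ so small that all slopes of the $i$-th function of $F_\varepsilon$ lie strictly between $0$ and $\theta_i$.

The game with costs $c_iq^2$ has the equilibrium $q^*$. By (1), its best responses $q=\bar R_i(Y)$ satisfy
$$\frac{d\log\bar R_i}{d\log Y}=\frac{q-Y}{3q+Y}\in\Big(-1,\frac13\Big).\tag{8}$$
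In particular, $\bar R_i'(Y_i^*)=2q_i^*\theta_i/(3q_i^*+Y_i^*)$ lies strictly between $0$ and $\theta_i$. These slopes define a symmetric stage $\bar A$ with $\bar a<\eta$ and $\bar r<1/((k+1)\eta)$.

By (3), a symmetric stage with $ka<1$ and $(k+1)ar<1$ has all eigenvalues inside the unit circle, so it is isolating. Both $\bar A$ and $(1-\delta)A$ satisfy these inequalities. Hence so does the path between them on which $\log r$ and $\log a$ vary linearly.

Apply Lemma 2 to this path and the one-stage word $F_\varepsilon$, with $\rho$ large. We obtain a stage $F$ that equals $(1-\delta)A$ near $0$, has property (I), and whose $N$-th iterate satisfies (S) on $B$. Its functions $h_i$ have slopes strictly between $0$ and $\theta_i$, and $h_i(u)=\bar R_i'(Y_i^*)u$ for $|u|\ge\rho_2$, for some $\rho_2$. Put $h_i=h_3$ for $i>3$.

Choose $\varepsilon_1$ small, and then $\varepsilon_2$ much smaller. On the interval $|Y-Y_i^*|\le2\varepsilon_1$ define a function $R_i$ by
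$$R_i(Y)=q_i^*+\varepsilon_2h_i\big((Y-Y_i^*)/\varepsilon_2\big)\qquad\text{for }|Y-Y_i^*|\le\varepsilon_1,$$
and join it affinely to the values of $\bar R_i$ at the two endpoints. The joining slopes are $\bar R_i'(Y_i^*)+O(\varepsilon_1)$. Thus $R_i$ maps the interval monotonically onto an interval $\mathcal I_i$ of length $O(\varepsilon_1)$ around $q_i^*$. Define
$$C_i'(R_i(Y))=\frac{Y}{(R_i(Y)+Y)^2}\ \text{ on }\mathcal I_i,\qquad C_i'(q)=2c_iq\ \text{ elsewhere}.$$
This marginal cost is continuous. Each new piece is an affine function divided by the square of an affine function. Furthermore,
$$\frac{d}{dY}\frac{Y}{(R_i+Y)^2}=\frac{2Y}{(R_i+Y)^3}\Big(\frac{R_i-Y}{2Y}-R_i'\Big).$$
The bracket equals $\theta_i-R_i'+O(\varepsilon_1)$, which has the sign of $R_i'$. So $C_i'$ is strictly increasing, and by (1) the function $R_i$ is the best response on its interval. We now write $R_i$ for the full best response.

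We check that
$$|\log(R_i(Y)/q_i^*)|<|\log(Y/Y_i^*)|\qquad\text{whenever }|Y-Y_i^*|\ge\rho_2\varepsilon_2.\tag{9}$$
If also $|Y-Y_i^*|\le2\varepsilon_1$, then $R_i(Y)-q_i^*=(\bar R_i'(Y_i^*)+O(\varepsilon_1))(Y-Y_i^*)$. By (8), inequality (9) then holds even with a fixed factor less than $1$ on the right.

Suppose that $|Y-Y_i^*|>2\varepsilon_1$. If $R_i(Y)\in\mathcal I_i$, the stronger inequality at the two endpoints gives (9) for small $\varepsilon_1$. Otherwise $R_i(Y)=\bar R_i(Y)$, and (9) follows from (8).

As in [17], measure distance multiplicatively by
$$D(q)=\max_i\max\{q_i/q_i^*,\ q_i^*/q_i\}.$$
The rivals' total $Y_i$ satisfies $|\log(Y_i/Y_i^*)|\le\log D(q)$. Where (9) does not apply, $R_i(Y)=q_i^*+O(\varepsilon_2)$. Hence, for some $D_0>1$ with $D_0=1+O(\varepsilon_2)$,
$$D(Tq)<\max\{D(q),D_0\}\qquad\text{for all positive }q.\tag{10}$$

Let $X=\{D\le D_0\}$ and $Z=\{q_3=\dots=q_n\}$. On $X$ we have $|Y_i-Y_i^*|\le\varepsilon_1$. The slopes of $h_3$ therefore give
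$$|T_i(q)-T_j(q)|\le\tfrac12|q_i-q_j|\qquad(q\in X,\ i,j\ge3).\tag{11}$$
Identify $v$ with $q^*+\varepsilon_2(x,y,z,\dots,z)\in Z$. Under this identification $T=F$ on $X\cap Z$, and also on $B$ and its first $N$ iterates. Near $q^*$ the map $T$ is affine. Its eigenvalues are $(1-\delta)\omega$, $(1-\delta)\bar\omega$ and $(1-\delta)a$, the last with multiplicity $k$.

**Step 6. An algorithm for the construction.** Fix a rational $\varepsilon_0>0$. Consider the following conditions on a game with piecewise rational marginal costs.

* **(a)** The marginal costs are continuous and strictly increasing. Firms $3,\dots,n$ are identical, $q^*$ is the equilibrium, $C_i'(0)=0$, and $C_i'(q)=2c_iq$ for $|q-q_i^*|\ge\varepsilon_0q_i^*$.
* **(b)** On an open ball $U$ about $q^*$, for some Euclidean norm, $T$ is an affine contraction in that norm.
* **(c)** Inequalities (10) and (11) hold for some $D_0>1$.
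* **(d)** $B\subset Z$ is a compact parallelepiped of positive outputs with $q^*\notin B$. In some affine coordinates on $Z$, it contains $\{0\}\times\Omega$, and $T^N$ satisfies (S) on it.
* **(e)** For some integer $l\ge N$, every orbit segment $q(-l),\dots,q(l)$ in $(X\cap Z)\setminus U$ meets $B$ at a time in $[0,N)$. If it has $q(0)\in B$, then also $q(N)\in B$.

The game of Step 5 satisfies (a)–(d). It also satisfies (e). Otherwise, by compactness, longer and longer violating segments would converge to a complete orbit in $(X\cap Z)\setminus U$ that contradicts (I).

*Any* game satisfying (a)–(e) is globally stable exactly when $\mathcal M$ is mortal. If $\mathcal M$ is immortal, (d) and (7) give an orbit that returns to $B$ forever, so it does not converge to $q^*$.

Conversely, take an orbit that does not converge to $q^*$. It enters the invariant set $X$. Otherwise $D$ would decrease along it, and a limit point would satisfy $D(Tq)=D(q)\ge D_0$, contrary to (10). By (11) and (b), its limit set lies in $(X\cap Z)\setminus U$. That set contains a complete orbit. So (e) gives an infinite forward orbit of $T^N$ in $B$, and $\mathcal M$ is immortal by (7).

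Finally, fix $N$, $l$, and the number and degrees of the pieces. Then (a)–(e) form a first-order formula in finitely many real unknowns: the coefficients, the breakpoints, and the data of $q^*$, $D_0$, $U$, $B$ and the coordinates. Enumerate these integers and apply Proposition 2 to each formula. Steps 1–5 show that one of the formulas has a real solution. The search therefore ends, and it returns a game with real algebraic coefficients.

Together with Proposition 3, this proves the main theorem.

**Theorem 2.** *Fix $n\ge3$ and a rational $\varepsilon_0>0$. There is an algorithm that turns a reversible Turing machine into admissible costs for Model $\mathrm B^n$ with the following properties.*

1. *The marginal costs are piecewise rational. There are constants $c_i>0$, depending on the machine, such that $C_i'(q)=2c_iq$ whenever $|q-q_i^*|\ge\varepsilon_0q_i^*$.*
2. *The unique positive equilibrium $q^*$ is locally stable, with all eigenvalues strictly inside the unit circle.*
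3. *The model is globally stable if and only if the machine is mortal.*

*Consequently, global stability of Model $\mathrm B^n$ is undecidable, even among admissible costs with properties 1 and 2.*

For duopolies, Theorem 1 reduces global stability to a condition on the second iterate. With three firms, even the periodic orbits of all periods do not decide the question.

**Corollary.** *For each $n\ge3$ there are admissible costs with properties 1 and 2 such that Model $\mathrm B^n$ has no positive periodic orbit other than $q^*$ and is not globally stable.*

*Proof.* By compactness, a game from Step 6 is globally stable exactly when $T^jX\subset U$ for some $j$. For each $j$, this inclusion is decidable, and so is the existence of a positive $q\ne q^*$ with $T^jq=q$. If every game from Step 6 that is not globally stable had such a periodic point, running both tests for $j=1,2,\dots$ would decide mortality. ∎

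The games of Theorem 2 are close to games that always converge. With exactly quadratic costs, (8) gives $D(Tq)<D(q)$ for all $q\neq q^*$, so Model $\mathrm B^n$ is globally stable. The continuous-time process also always converges. Elkind, Ghosh and Goldberg [7] proved this for equal speeds and twice differentiable costs. The following form is due to Ghosh [8, Theorem 5.3].

**Proposition 4.** *For admissible costs, any $n\ge2$ and any constant speeds $K_i>0$, every solution of $\dot q_i=K_i(T_i(q)-q_i)$ starting from positive outputs converges to $q^*$.*

Theorem 2 is a worst-case statement. Its games have a dominant firm, and their marginal costs have many pieces. It makes no claim about polynomial costs, or about the duopoly models LB, LL, AB, AL and AA of [12].

## References

[1] G. P. Andrade, R. Frongillo and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.

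[2] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Second edition, Springer, 2006.

[3] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *Journal of Computer and System Sciences*, 62:442–462, 2001.

[4] C. Conley. *Isolated Invariant Sets and the Morse Index*. American Mathematical Society, 1978.

[5] W. A. Coppel. The solution of equations by iteration. *Proceedings of the Cambridge Philosophical Society*, 51:41–43, 1955.

[6] F. M. Fisher. The stability of the Cournot oligopoly solution: The effects of speeds of adjustment and increasing marginal costs. *The Review of Economic Studies*, 28:125–135, 1961.

[7] E. Elkind, A. Ghosh and P. W. Goldberg. Continuous-time best-response and related dynamics in Tullock contests with convex costs. arXiv:2402.08541, 2024.

[8] A. Ghosh. Continuous best-response dynamics in concave games. arXiv:2612.39751, 2026.

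[9] J. Kari and N. Ollinger. Periodicity and immortality in reversible computing. In *MFCS 2008*, LNCS 5162, pages 419–430. Springer, 2008.

[10] M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.

[11] X. Li. Analysis of stability and bifurcation for two heterogeneous triopoly games with the isoelastic demand. arXiv:2112.05950, 2021.

[12] X. Li and L. Su. Stability of Cournot duopoly games with isoelastic demands and quadratic costs. arXiv:2112.05948, 2021.

[13] X. Li and D. Wang. Computing equilibria of semi-algebraic economies using triangular decomposition and real solution classification. *Journal of Mathematical Economics*, 54:48–58, 2014.

[14] C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64:2354–2357, 1990.

[15] I. O. Shevchenko, J. Liu and X. Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.

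[16] F. Szidarovszky and K. Okuguchi. On the existence and uniqueness of pure Nash equilibrium in rent-seeking games. *Games and Economic Behavior*, 18:135–140, 1997.

[17] K. Dvijotham, Y. Rabani and L. J. Schulman. Market dynamics of best-response with lookahead. arXiv:1605.09012, 2016.
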